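# Chaos in a Fluid Model of BBR/CUBIC Congestion-Control Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When BBR shares a bottleneck with CUBIC, the sending rates of the two flows can oscillate. A recent control-theoretic analysis characterizes the worst-case pattern of this oscillation by assuming that the flows converge completely between BBR's RTT-probing steps. Under that assumption, no cycle is longer than two steps.

We show that no comparably simple description exists for the actual probing interval of ten seconds. We study the delay-free fluid model of one BBRv1 flow and one CUBIC flow, with the standard protocol constants, on an explicit network: a bandwidth-delay product (BDP) of 400 segments, a buffer of 3 BDP, and a propagation RTT of at most 40 ms. If the queue adjusts instantly, the competition has periodic trajectories of every period, and its topological entropy is at least $\log\frac{1+\sqrt5}{2}$ per probing step. The same holds for a queue governed by the usual differential equation, provided that the capacity is sufficiently high at this BDP. The proof is analytical. It establishes a chaotic invariant set, but not that this set attracts typical trajectories.

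## 1. Introduction

Experiments have repeatedly shown that BBR [4] and CUBIC [5] take turns in dominating a shared link [1, 6, 7]. Scherrer, Perrig and Schmid [1] trace this oscillation to a sampled feedback loop. Every ten seconds, BBR measures an RTT that depends on the current CUBIC window. The measurement then fixes how aggressively BBR competes until the next one.

To obtain quantitative results, they replace the ten seconds of competition by the equilibrium that the flows would eventually reach. This substitution yields a monotone one-dimensional update function for the CUBIC window, and their worst-case oscillation pattern is an attractive two-step cycle of this function [1, Theorem 4]. The dynamics without the substitution remain undetermined.

A natural improvement would be to identify the limit cycles of these actual dynamics, and to prove that all trajectories approach them. In this work, we construct an example that rules out such an improvement. The example lies within the parameter ranges explored in [1] and has one flow per algorithm. Our contributions are as follows.

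**Arbitrary oscillation patterns.** We label each probing step as *low* or *high* according to the CUBIC window. With an instantly adjusting queue, every label sequence without two consecutive lows occurs on some trajectory of our example (§4.2). On the constructed trajectories, the window grows by at least 100 segments, or more than 14%, after each low step.

**Persistence under queue dynamics.** The result remains true for the queue equation of [2] on sufficiently fast links with the same BDP and buffer (§4.3).

**Limits on prediction.** In both cases, no finite list of limit cycles and no monotone update function describes all trajectories. Forecasting $n$ labels requires more than $0.69n$ bits about the initial state in the worst case (§5).

## 2. Background

We use the fluid model of [1, §4], which combines the BBR model of [2] with the CUBIC model of [3]. Volumes are in segments and times in seconds. The bottleneck has capacity $C$, buffer size $B$, queue length $q$ and propagation delay $\tau^{\mathrm p}_\ell$. Both flows have propagation RTT $\tau^{\mathrm p}$ and total RTT $\tau=\tau^{\mathrm p}+q/C$.

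### 2.1. BBRv1

BBR keeps a minimum-RTT estimate $\tau^{\min}$ and a bandwidth estimate $x^{\mathrm{btl}}$, which is bounded below by a small constant $\chi$. With $w$ denoting the CUBIC window,

$$\alpha=\min\Big(\tfrac54,\tfrac{2\tau^{\min}}{\tau}\Big),\qquad \beta=\min\Big(1,\tfrac{2\tau^{\min}}{\tau}\Big),\qquad \dot x^{\mathrm{btl}}=\frac{\alpha x^{\mathrm{btl}}C}{\max(C,\ \alpha x^{\mathrm{btl}}+w/\tau)}-x^{\mathrm{btl}}. \tag{1}$$

Every ten seconds, an instantaneous *probing step* sets

$$\tau^{\min}=\tau^{\mathrm p}+\big[4+0.7w-C\tau^{\mathrm p}_\ell\big]_0^B\big/C, \tag{2}$$

where the brackets denote projection onto $[0,B]$.

### 2.2. CUBIC

CUBIC keeps its window $m=w^{\max}$ at the last loss and the time $s$ since that loss:

$$w=m+0.4\big(s-\sqrt[3]{0.75m}\big)^3,\qquad \dot m=\lambda(w-m),\qquad \dot s=1-\lambda s. \tag{3}$$

Here $\lambda=pw/\tau$. Given the load $y=\beta x^{\mathrm{btl}}+w/\tau$, the loss rate is $p=1-C/y$ if $y>C$ and $q=B$, and $p=0$ otherwise.

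### 2.3. Queue

The analysis in [1] works at equilibria with a full buffer and needs no queue equation. Our trajectories drain part of the buffer, so we consider two established queue models (see [10]).

- **Static queue.** The queue takes the length at which $y=C$, projected onto $[0,B]$. As in [1], the state is $(x^{\mathrm{btl}},m,s)$.
- **Dynamic queue.** The queue is a fourth state variable, with $\dot q=(1-p)y-C$ on $[0,B]$, as in [2].

In either model, the *probing map* $F$ sends the state at one probing step to the state at the next.

## 3. Motivation

Under complete convergence, the next CUBIC window is a non-increasing function of the current one [1]. The second iterate of such a function is non-decreasing, so only the periods one and two are possible. Yet the two-flow experiment in [1, §3.2] shows a three-step pattern, in which CUBIC needs two intervals to recover from one BBR surge.

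For continuous maps of an interval, period three forces every other period [11]. The probing map, however, has at least three dimensions, so this implication does not apply. To recover its conclusion, we must control the state variables that a probing step does not observe.

## 4. Chaotic Long-Term Dynamics

### 4.1. Network Setting

We consider the networks with

$$C\tau^{\mathrm p}=400,\qquad B=1200,\qquad \tau^{\mathrm p}_\ell=\tau^{\mathrm p}/4,\qquad \tau^{\mathrm p}\le 40\text{ ms},\qquad \chi\le0.4\,C. \tag{4}$$

For $\tau^{\mathrm p}=40$ ms, the delays are those of the testbed in [1]. The capacity is then 120 Mbps with 1500-byte segments, or 100 Mbps with 1250-byte segments.

Let $w^\circ=4960/7\approx708.57$. This is the window for which $2\tau^{\min}$ equals the full-buffer RTT. A probing step is **low** if $w<w^\circ-27$, and **high** otherwise. A *pattern* is an infinite sequence of these labels without two consecutive lows.

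### 4.2. Chaos under a Static Queue

**Theorem 1. Arbitrary Oscillation Patterns.** *Consider a network satisfying (4), with a static queue. There is a compact set $\Lambda$ of states with $F(\Lambda)\subseteq\Lambda$ such that:*

1. *Every pattern is the label sequence of a trajectory in $\Lambda$.*
2. *Every periodic pattern is realized by a periodic trajectory with the same minimal period. In particular, every period $n\ge1$ occurs.*
3. *On $\Lambda$, the CUBIC window grows by at least 100 segments in the interval after each low step.*
4. *The topological entropy of $F$ on $\Lambda$ is at least $\log\frac{1+\sqrt5}{2}$.*

*Proof sketch.* The full proof is in Appendix A. We construct a region with three walls. From the left wall $w=w^\circ-160$, CUBIC spends the interval near the plateau of its growth function and stays below the middle wall $w=w^\circ-27$. From the middle wall, it overshoots the right wall. From the right wall, BBR pushes it back beyond the left wall. Thus the low part of the region is stretched across the high part, and the high part across both parts.

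The main work is to show that the other two state variables return to ranges in which these statements remain valid. Brouwer's theorem then gives a trajectory for each periodic pattern, and compactness gives the remaining patterns. ∎

### 4.3. Chaos under a Dynamic Queue

**Theorem 2. Persistence under Queue Dynamics.** *There is a capacity $C_0$ such that all conclusions of Theorem 1 hold with a dynamic queue, for every network satisfying (4) and $C\ge C_0$.*

*Proof sketch.* The wall estimates use only a few properties of the link. Appendix B verifies them for a sufficiently fast dynamic queue. We do not compute $C_0$. ∎

## 5. Limits on Prediction

**Corollary 1. No Simple Description.** *Under the assumptions of Theorem 1 or Theorem 2:*

1. *There are infinitely many periodic trajectories, and uncountably many trajectories approach no periodic trajectory.*
2. *No monotone function maps the window at each probing step to the window at the next on all trajectories.*
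3. *Any fixed-length encoding of the initial state that determines the first $n$ labels has more than $0.69n$ bits.*

*Proof.* The labels are locally constant on $\Lambda$ (§A.6). Hence a trajectory in $\Lambda$ that approaches a periodic trajectory has an eventually periodic pattern, and only countably many patterns are of this kind. The second claim follows from the trajectory of period three. For the third, the number of label sequences of length $n$ is a Fibonacci number that is at least $\big(\frac{1+\sqrt5}{2}\big)^n>2^{0.69n}$. ∎

These results do not contradict the worst-case amplitude bounds of [1]. They show that the accompanying description by an attractive cycle cannot be extended to the actual probing interval.

## 6. Related Work

**Most relevant related work.** The joint model and the feedback mechanism are due to Scherrer, Perrig and Schmid [1], building on [2, 3]. To our knowledge, neither chaos nor a cycle longer than two probing steps has previously been proved for BBR/CUBIC competition.

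**BBR/CUBIC competition.** Cyclic behavior was measured by Scholz et al. [6] and Miyazawa et al. [7]. Steady-state models [8, 9] predict average shares and do not describe oscillation. Sarpkaya et al. [16] test steady-state and fluid models experimentally.

**Chaos in congestion control.** Veres and Boda [13] and Gao et al. [15] report chaos in TCP simulations. Ranjan and Abed [14] apply the Li–Yorke theorem to a one-dimensional map for TCP with RED. Our result concerns the return map of a multi-dimensional fluid model with a drop-tail buffer.

**Proof techniques.** The arrangement of the three walls is the period-three configuration of Li and Yorke [11]. The fixed-point argument in §A.6 is a version of the method of covering relations [12].

## 7. Conclusion

The fluid model of BBR/CUBIC competition can be chaotic with two flows, one link, standard constants and no feedback delay. General results on this model must therefore allow for trajectories that follow no cycle.

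We have not shown that the chaotic set attracts typical initial states, nor that packet-level implementations inherit it. Both questions remain open, as does the full range of networks for which the model is chaotic.

## References

[1] S. Scherrer, A. Perrig, S. Schmid. A control-theoretic perspective on BBR/CUBIC congestion-control competition. arXiv:2510.22773, 2025.

[2] S. Scherrer, M. Legner, A. Perrig, S. Schmid. Model-based insights on the performance, fairness, and stability of BBR. *ACM IMC*, 2022.

[3] G. Vardoyan, C. V. Hollot, D. Towsley. Towards stability analysis of data transport mechanisms: A fluid model and its applications. *IEEE/ACM Trans. Netw.* 29(4), 2021.

[4] N. Cardwell, Y. Cheng, C. S. Gunn, S. H. Yeganeh, V. Jacobson. BBR: Congestion-based congestion control. *Commun. ACM* 60(2), 2017.

[5] S. Ha, I. Rhee, L. Xu. CUBIC: A new TCP-friendly high-speed TCP variant. *ACM SIGOPS Oper. Syst. Rev.* 42(5), 2008.

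[6] D. Scholz et al. Towards a deeper understanding of TCP BBR congestion control. *IFIP Networking*, 2018.

[7] K. Miyazawa, K. Sasaki, N. Oda, S. Yamaguchi. Cycle and divergence of performance on TCP BBR. *IEEE CloudNet*, 2018.

[8] R. Ware, M. K. Mukerjee, S. Seshan, J. Sherry. Modeling BBR's interactions with loss-based congestion control. *ACM IMC*, 2019.

[9] A. Mishra, W. H. Tiu, B. Leong. Are we heading towards a BBR-dominant Internet? *ACM IMC*, 2022.

[10] A. Tang, L. Andrew, K. Jacobsson, K. Johansson, H. Hjalmarsson, S. Low. Queue dynamics with window flow control. *IEEE/ACM Trans. Netw.* 18(5), 2010.

[11] T.-Y. Li, J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82(10), 1975.

[12] P. Zgliczyński, M. Gidea. Covering relations for multidimensional dynamical systems. *J. Differential Equations* 202(1), 2004.

[13] A. Veres, M. Boda. The chaotic nature of TCP congestion control. *IEEE INFOCOM*, 2000.

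[14] P. Ranjan, E. H. Abed. Chaotic behavior in TCP-RED. *IEEE CDC*, 2002.

[15] J.-B. Gao, N. S. V. Rao, J. Hu, J. Ai. Quasiperiodic route to chaotic dynamics of Internet transport protocols. *Phys. Rev. Lett.* 94, 198702, 2005.

[16] F. B. Sarpkaya, A. Srivastava, F. Fund, S. Panwar. BBR's sharing behavior with CUBIC and Reno. arXiv:2505.07741, 2025.

## Appendix A. Proof of Theorem 1: Arbitrary Oscillation Patterns

### A.1. Reduced Equations

We study one interval $t\in[0,10]$. The subscripts $0$ and $1$ denote values at its start and its end. Differential inequalities hold almost everywhere, and $v^+=\max(v,0)$.

| Symbol | Meaning |
|---|---|
| $P=1600$, $\ \bar\tau=P/C\le0.16$ | Path volume and RTT with a full buffer |
| $Q=C\tau$ | Current path volume |
| $u=w-w^\circ$, $\ \mu=m-w^\circ$ | Centered CUBIC windows |
| $K=\sqrt[3]{0.75m}$, $\ d=s-K$ | Position on the growth curve: $u=\mu+0.4d^3$ |
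| $\xi=x^{\mathrm{btl}}/C$, $\ z=P(1-\xi)-w^\circ$ | BBR share, and centered room left for CUBIC |
| $A=2C\tau^{\min}=P+1.4u_0$ | Value fixed by the probing step (2) |
| $H=\min(A,P)\xi+w-P$ | Overload |
| $j=A\xi+w-A$, $\ \kappa=A\xi/(A\xi+w)$ | Auxiliary quantities |

The static queue gives $Q=\min\big(P,\ A\xi+w,\ w/(1-\xi)\big)$. As long as $Q\ge0.8A$ and $x^{\mathrm{btl}}>\chi$, the model consists of (3) and

$$\dot\xi=\xi\Big(\frac{A}{A\xi+w}-1\Big), \tag{5}$$

$$\lambda=\frac{wH^+}{\bar\tau(P+H^+)}. \tag{6}$$

We define $F$ by these equations and verify the two provisos along the constructed trajectories. The equations are locally Lipschitz and preserve $0<\xi<1$, $0\le s\le s_0+10$ and $0.7m\le w\le m+0.4s^3$. Hence $F$ is well defined and continuous.

Direct differentiation gives

$$\dot w=1.2d^2(1-\lambda S),\qquad \dot d=1-\lambda\big(S+\tfrac d3\big),\qquad S:=K+\tfrac{2d}{3}+\tfrac{d^3}{10K^2}\ge\tfrac{7K}{30}, \tag{7}$$

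where the inequality uses $d\ge-K$. Moreover,

$$j=u-z-1.4u_0(1-\xi),\qquad \dot j=\dot w-\kappa j,\qquad \dot z=(P/A)\,\kappa j. \tag{8}$$

We call an interval *pushing* if $u_0\ge0$, in which case $H=u-z$. We call it *yielding* if $u_0\le0$, in which case $H=j+1.4u_0\le u-z$.

### A.2. Admissible States

For $u\ge0$, let $a=1.4u/P$ and define

$$\gamma(u)=\frac{a}{1+2a/3},\qquad L(z)=\ln\frac{\xi}{1-\xi},\qquad \Theta(u,z)=L(z)+10\gamma(u).$$

The function $\gamma$ increases and $L$ decreases. To four decimals,

$$L(120)=-0.0715,\qquad L(-56)=0.3728,\qquad L(-164)=0.6617,$$

$$10\gamma(55)=0.4663,\qquad 10\gamma(73)=0.6127,\qquad 10\gamma(90)=0.7482.$$

For $z\in[-164,120]$, the equation $\Theta(u,z)=0.669$ thus has a unique solution $u=U(z)\in(0,90)$, which is continuous in $z$. This is the right wall.

With $\delta=\max(27,-u)$, define the intervals

$$Z(u)=\big[-\delta-4,\ \min(120,u+160)\big],$$

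$$D(u)=\Big[-\min\big(6,\ 5.5+\tfrac{\delta-27}{50}\big),\ \sqrt[3]{(u+145)/0.4}\,\Big].$$

The upper end of $D(u)$ expresses $\mu\ge-145$. A state $(u,z,d)$ is **admissible** if

$$-160\le u\le U(z),\qquad z\in Z(u),\qquad d\in D(u).$$

In Lemmas 1–4, the interval starts in an admissible state. We call its end state **well-formed** if $z_1\in Z(u_1)$, $d_1\in D(u_1)$ and $z_1\le\min(118,u_1+150)$. The slack in the last condition is used in Appendix B.

**Lemma 1. Monotone Quantities.**

1. *The window $u$ decreases only when $H>0$, and hence only when $u>z$. The value $\mu$ stays in the convex hull of $\mu_0$ and the past values of $u$.*
2. *Both $u-H^+$ and $\min(u,z)$ decrease at rate at most $0.35u_0^+$.*
3. *Once true, $H\ge0$ remains true in a pushing interval, and $j\ge0$ remains true in a yielding interval.*
4. *$Q\ge0.83A$ throughout.*

*Proof.* Part 1 follows from (3), (6) and (7).

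In a pushing interval, $u-H^+=\min(u,z)$. If $H\ge0$, then $-\dot z\le1.4u_0\xi(1-\xi)\le0.35u_0$ by (8). If $H<0$, then $\dot u\ge0>\dot z$. In a yielding interval, $u-H^+=\min(u,\ P-A\xi-w^\circ)$, and $\xi$ increases only when $j<0$. In that case $H<0$, $u<z$ and $\dot j>0$. These observations prove parts 2 and 3.

For part 4, note that $Q\ge R:=\min(P,A,w/(1-\xi))$. The bound $z_0\le\min(120,u_0+160)$ gives $R_0\ge0.83A$, the worst case being $u_0=-40$. Whenever $R<\min(P,A)$, both $H$ and $j$ are negative, so $w$ and $\xi$ are non-decreasing. Thus $R$ never decreases. ∎

### A.3. Bounding the Overload

**Lemma 2. Small Overload.** *Either the interval is pushing and $u_1<-160$, or all of the following hold:*

1. *$u,z,\mu\ge-170$ throughout.*
2. *$H\le4$, except possibly at times $t\le1$ with $u\le u_0+1$. There is no exception if $H_0\le0$.*
3. *If the interval is pushing, then $z\le140$, $u\le144$ and $\int_0^{10}H^+dt\le3.2$.*

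*Proof.* **Pointwise bound.** As long as $z\ge-170$, Lemma 1 gives $u,\mu\ge-170$. Hence $K\ge7.39$ and $\lambda\ge(1-\xi)H^+/\bar\tau\ge2.1H^+$.

Suppose that $H\ge1$. Then $\dot w\le-1.2d^2(2.1S-1)H$ by (7). We have $S\ge6$ for $d\ge-2$, and $S\ge1.72$ always. It follows that $\dot w\le-12\min(1,d^2)H$. For $|d|\le1$, we have $S+d/3\ge6.38$, and so $\dot d\le-12H$.

Let $G(d)=\int_{-\infty}^d(1-v^2)^+dv\in[0,4/3]$ and $V=H+G(d)$. Since $\dot H\le\dot w+0.35u_0^+$, we obtain

$$\dot V\le31.5-12H\le47.5-12V\qquad\text{whenever }H\ge1.$$

As $V_0\le123$, the value $V$ is at most 4 from some time $t\le1$ on. Before that time, $H>1$ and $u$ does not increase. If $H_0\le0$, then $V\le4$ from the start.

**Escape.** Suppose that $z$ reaches $-170$. By Lemma 1(2), the interval is pushing, $u_0>39$ and $t>4$. Hence $u\le-166$ at that time. The set $\{u\le-166,\ z\le-167\}$ is forward invariant, for two reasons:

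- On the face $z=-167$, we have $H\le1$ and thus $j<0$ and $\dot z<0$.
- On the face $u=-166$, we have $H\ge1$ and thus $\lambda>2$. Lemma 1 gives $\mu\ge-346$, so $S>1.5$ and $\dot u\le0$.

Hence $u_1<-160$. Otherwise, parts 1 and 2 hold on the whole interval.

**Integral bound.** In a pushing interval, $\dot z\le\xi H^+$, which is below 2 when $z\ge120$. Hence $z\le140$ and $u\le144$. Since $\mu_0\le157$, it follows that $K\le8.7$ and $d\le9.23$.

Let $M=\mu+30s$. Then $\dot M=30-\lambda(M-u)$ and

$$M-u=30K+30d-0.4d^3\in[121,361].$$

Therefore $M_0\le451$, $M_1\ge-49$ and $121\int\lambda\,dt\le800$. Since $\lambda\ge2.1H^+$, part 3 follows. ∎

### A.4. Intervals after a High Step

**Lemma 3. Return from High States.** *Let $u_0\ge-27$.*

1. *If $u_0=U(z_0)$, then $u_1<-160$.*
2. *If $u_1\in[-160,90]$, the end state is well-formed.*

*Proof.* We may assume the three conclusions of Lemma 2.

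**Growth of the BBR share.** In a pushing interval, $\xi\in[0.469,0.6634]$. With $a=1.4u_0/P\le0.079$, equation (5) gives

$$\frac{d}{dt}L(z)=\frac1{1-\xi}\Big(\frac{1+a}{1+a\xi+H/P}-1\Big)\ \ge\ \gamma(u_0)-\frac{1.005\,H^+}{P(1-\xi)}. \tag{9}$$

Here we used $(1+a)/(1+a\xi)^2\le1.005$. Integration yields $L(z_1)\ge\Theta(u_0,z_0)-0.006$, and we also know that $u_1\le z_1+4$.

If $u_0=U(z_0)$, then $L(z_1)\ge0.663>L(-164)$, which proves part 1. Likewise, $u_0\ge55$ gives $L(z_1)>0.388>L(-56)$, so

$$u_0\ge55\ \Longrightarrow\ u_1<-52. \tag{10}$$

From now on, assume $u_1\in[-160,90]$.

**Bounds on $z_1$.** The lower bound follows from $z_1\ge u_1-4$ in a pushing interval, and from $\min(u,z)\ge-31$ in a yielding one.

Suppose that $z_1>115$, and consider the final stretch of time on which $z>115$. On this stretch $u\le90$, since otherwise $u_1>90$ by Lemma 1(1). Hence $j<-5$ by (8), and $z$ decreases. The stretch is therefore the whole interval. Then $\kappa\ge\xi>0.48$ and $\dot z<-2$, which contradicts $z_0\le120$.

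Thus $z_1\le115$, which suffices if $u_1\ge-31$. If $u_1<-31$, the interval is pushing and $u$ has decreased, so $z_1\le u_1$ by Lemma 1(3).

**Lower bound on $d_1$.** Let $\rho=19.25$ if $u_1\ge-52$, and $\rho=31.5$ otherwise. Define the line $\ell(t)=u_1+4+\rho(10-t)$. By (10), both cases satisfy $\rho\ge0.35u_0^+$ and $\ell(0)\ge u_0+67$.

We have $u(t)\le\ell(t)$ throughout. This follows from Lemma 1(2) when $H\le4$, and from $\ell(1)\ge u_0+1$ at the exceptional times. The quantity $Y=\mu-\ell(t-s)$ satisfies

$$\dot Y=\lambda\big(u-\ell(t)-Y\big).$$

It starts non-positive, because $\mu_0\le u_0+0.4\cdot5.5^3<\ell(0)$. Hence $Y_1\le0$, that is,

$$-0.4d_1^3\le4+\rho s_1,\qquad\text{where } s_1=\sqrt[3]{0.75w_1-0.3d_1^3}+d_1 .$$

For $d_1<0$, this expression for $s_1$ increases in both $w_1$ and $d_1$.

- If $u_1\ge-52$ and $d_1\le-5.5$, then $s_1\le3.16$, which gives the contradiction $66.55\le64.83$.
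- If $u_1<-52$ and $d_1\le-6$, then $s_1\le2.23$, which gives the contradiction $86.4\le74.25$.

So $d_1$ respects the lower end of $D(u_1)$.

**Upper bound on $d_1$.** We must show $\mu_1\ge-145$. In a yielding interval, this follows from $u\ge-31$. For a pushing interval, we first bound $u$ from below by a line.

Let $\zeta=-z_1\le164$. Lemma 1(2) gives $u_0\ge u':=(\zeta-31)^+/3.5$, where $u'\le38$. Multiplying (9) by $P\xi(1-\xi)\ge0.2233P$ and using $\gamma(u_0)\ge\gamma(u')$, we get

$$-\dot z\ge0.0873(\zeta-31)-0.67H^+.$$

Hence $z(t)\ge-\zeta-2.2+0.0873(\zeta-31)(10-t)$. The right side decreases in $\zeta$. With Lemma 1(1), it follows that

$$\min(u,z)\ge\hat u(t):=-166.2+11.6(10-t).$$

Now define the potential $N=\mu+f(d)$, where $f(d)=d^4/200$ for $d\ge0$ and $f(d)=d^4/34$ for $d\le0$. Then

$$\dot N=f'(d)+\lambda\big(0.4d^3-f'(d)(S+d/3)\big).$$

From $K\in[7.39,8.7]$ and $d\le9.23$, we have $S+d/3\le20$. We also have $S+d/3\ge3.4$ if $d\ge-3.85$. Thus $\dot N\ge f'(d)$ whenever $d\ge-3.85$.

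Let $\Delta=\hat u-N$. Then $\Delta\le0.4d^3-f(d)$, which is below $-29$ if $d<-3.85$. Therefore

$$\dot\Delta\le-11.6-\frac{\Delta}{20}\quad\text{if }\Delta\ge0,\qquad\qquad \dot\Delta\le-11.6-\frac{\Delta}{3.4}\quad\text{if }-29\le\Delta\le0.$$

Initially, $N_0\ge-132.1$. For $d_0\ge7.13$ this follows from $\mu_0\ge-145$, and for $d_0\le7.13$ it follows from $N_0\ge f(d_0)-0.4d_0^3$. So $\Delta_0\le82$, and $\Delta\le0$ from time $20\ln(1+82/232)<6.06$ on. Consequently,

$$\Delta_1\le-39.44\big(1-e^{-3.94/3.4}\big)<-27,\qquad\text{that is,}\qquad N_1>-139.2 .$$

Suppose that $\mu_1<-145$.

- If $d_1\le0$, then $0.4|d_1|^3=\mu_1-u_1<15$.
- If $d_1>0$, note that $u$, and hence $z$, was below $-145$ at some time. Then $z_1<-142$ and $u_1<-138$, so $0.4d_1^3<32$.

In both cases $f(d_1)<3.7$, so $N_1<-141.3$. This is a contradiction. ∎

### A.5. Intervals after a Low Step

**Lemma 4. Recovery from Low States.** *Let $u_0=-\delta\le-27$.*

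1. *If $\delta=160$, then $u_1<-27$.*
2. *$u_1\ge u_0+100$.*
3. *If $u_1\in[-27,90]$, the end state is well-formed.*
4. *If $\delta=27$ and $u_1\le90$, then $\Theta(u_1,z_1)>0.67$.*

*Proof.* Let $g=u-u_0$ denote the window gain. By (8) and admissibility,

$$-160\le j_0\le4+0.593\,\delta,\qquad d_0\in[-6,6.66].$$

Hence $H_0=j_0-1.4\delta<0$, and $H\le4$ throughout.

Let $t^*$ be the first time with $H=0$. Before $t^*$, there is no loss and $d=d_0+t$. If $t^*$ does not exist, we set $t^*=\infty$ and call the interval *loss-free*. In that case,

$$g_1=100+12\nu^2,\qquad \nu:=d_0+5=d_1-5. \tag{11}$$

Otherwise, $d^*=d(t^*)$ satisfies, by (8),

$$1.2\,d^{*2}\ge r^*:=1.4\delta\,\big(1-w(t^*)/P\big). \tag{12}$$

**Left wall.** If $\delta=160$, then $d_0\in[-6,-3.347]$. Growth without loss then gains less than 133 segments and has $1.2d^2<54$. So (12) cannot hold, and part 1 follows from (11).

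**Preliminary estimates.** For the remaining parts we may assume $u_1\le90$. Then $u\le94$ throughout, by Lemma 1(2). We have $\kappa=1-w/(A+j)$, and $\kappa\ge\xi\ge\xi_0>0.48$ while $j<0$. Therefore:

- $\kappa\ge0.41$ always, and $\kappa\ge0.48$ if $\delta=27$;
- $\kappa\ge1/2$ whenever $j\ge1$ and $g\le100$;
- $\kappa\le2/3$ before $t^*$.

Before $t^*$, we have $\dot j=1.2d^2-\kappa j$. We compare $j$ with the positive polynomials

$$\phi_k(d)=1.2\,\big(d^2/k-2d/k^2+2/k^3\big),\qquad\text{which satisfy}\quad \phi_k'=1.2d^2-k\phi_k .$$

**The first loss comes after the plateau.** Let $\tilde\jmath=j-0.6(\delta-27)$. Then $\tilde\jmath_0\le20.1$, whereas $H=0$ requires $\tilde\jmath\ge37.8$. While $d\le0$ and $t\le t^*$, we have $t\le6$ and $g\le86.4$. The lower end of $D(u_0)$ also gives

$$1.2d^2\le1.2\big((5.5-t)^+\big)^2+0.3(\delta-27).$$

Let $J$ solve $\dot J=1.2((5.5-t)^+)^2-J/2$ with $J(0)=20.1$. Since $J\ge1$ on $[0,6]$, comparison gives $\tilde\jmath\le J$ in this phase. For $t\le5.5$,

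$$J(t)=\phi_{1/2}(t-5.5)-124.5\,e^{-t/2}.$$

At $t=1.54$, the value of $J$ is about $37.21$ and the forcing term is about $18.82$, so $\dot J>0$. As $e^{t/2}\dot J$ decreases, $J$ increases up to that time. Afterwards, the forcing term stays below $18.82$. Hence $J<37.7$, and so $d^*>0$ if $t^*$ is finite.

If moreover $d_0\le-1$ and $g(t^*)\le100$, then $\tilde\jmath\le\phi_{1/2}(d)$ up to $t^*$, because $\phi_{1/2}(d_0)>31$. Since $\phi_{1/2}<37.4$ on $[0,5.4]$, we get $d^*>5.4$ in this case.

**Overload persists.** We claim that $H\ge0$ and $d>0$ after $t^*$. Let $r=1.4\delta A\xi/P$. This rate equals $r^*$ at $t^*$ and does not increase afterwards. We have $\kappa j\ge r$ if $H\ge0$, and $\kappa j<r$ if $H<0$.

When $H\ge0$, we have $A\xi\ge P-w\ge797$, whereas $A\xi(t^*)\le1052$. Thus $r\ge0.75r^*$ at such times, and $r^*\ge18.8$.

Let $d_c=\sqrt{r^*/1.2}\ge3.95$ and $\Psi=0.4d^3-1.5H^+$. By (12), $\Psi(t^*)\ge0.4d_c^3$. When $H<0$, $\Psi$ does not decrease. When $H\ge0$ and $d\ge0$,

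$$\dot\Psi=1.5\kappa j-0.6d^2+\lambda d^2(0.6S-0.4d)\ \ge\ 1.125\,r^*-0.6d^2 .$$

At the level $\Psi=0.4d_c^3$, the bound $H\le4$ gives $d\le1.08d_c$, so the right side is positive. Hence $\Psi\ge0.4d_c^3$ and $d\ge d_c$ after $t^*$. Whenever $H<0$, we would then have $\dot H=1.2d^2-\kappa j>0$. This proves the claim.

**The gain.** In a loss-free interval, part 2 is (11). Otherwise, after $t^*$ the quantity $u-H$ grows at rate $\kappa j\ge r$, and $r\ge19.3$ until $u-H$ reaches $u_0+100$. We may assume $g(t^*)\le100$. With $\pi(d)=0.4d^3-19.3d$ and $t^*=d^*-d_0$, we get

$$g_1\ge\min\big(100,\ 193+\pi(d^*)-\pi(d_0)\big).$$

- If $d_0\le-1$, then $\pi(d^*)\ge\pi(5.4)>-41.3$ and $\pi(d_0)<51.7$.
- If $d_0\ge-1$, then $\pi(d^*)>-51.7$ and $\pi(d_0)\le18.9$.

In both cases $g_1\ge100$, which proves part 2.

**Bounds on $d_1$.** We have $d_1>0$ in all cases. Loss occurs only when $d>0$, so $\mu_1\ge\mu_0\ge-145$. Thus $d_1\in D(u_1)$.

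**Lower bound on $z_1$.** Assume $u_1\ge-27$. After $t^*$, we have $\dot z\ge1.4\delta\xi\ge0.69\delta$. Also $z(t^*)\ge-\delta-4$ by Lemma 1(2). So $z_1>0$ if $t^*\le8$.

Otherwise, consider the time $t'=\min(t^*,10)$, which follows at least eight seconds without loss. At $t'$,

$$g\ge51.2+9.6(d-4)^2,$$

$$j\le99e^{-3.2}+\phi_{0.4}(d)\le29.6+9(d-4)+3(d-4)^2\le0.59g+19 .$$

We have $u(t')\ge-27$. This holds by assumption if $t'=10$. If $t'=t^*$, then $j=1.4\delta$ forces $g\ge\delta$. Hence $j\le u+31+0.59\delta$ at $t'$, which by (8) implies $z(t')\ge-31$. Thus $z_1\ge-31$.

**Upper bound on $z_1$.** If $t^*\le10$, then $H_1\ge0$ and $z_1\le u_1\le90$. In a loss-free interval, variation of constants gives

$$j_1\ge\phi_{2/3}(d_1)-e^{-20/3}\phi_{2/3}(d_0)-160\,e^{-10\min\kappa}\ \ge\ c+12.6\nu+1.8\nu^2, \tag{13}$$

where $c=23$ in general and $c=24.6$ if $\delta=27$.

By (8), $z_1\le118$ holds if $j_1\ge u_1-118+0.725\delta$. By (11) and $u_1\le90$, this threshold is at most $8.7\nu^2-20.75$. Since $d_0\ge-6$ and $g_1\le250$, we have $\nu\in[-1,3.54]$. On this range, the bound (13) exceeds the threshold. This completes part 3.

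**Middle wall.** Let $\delta=27$, so that $A=1562.2$. Put $\eta=u_1-73\in[0,17]$. We claim that

$$1-\xi_1=\frac{w_1-j_1}{A}\le\frac{758.6+3\eta}{1562.2}.$$

If $t^*\le10$, the claim follows from $j_1\ge37.8$. Otherwise $\eta=12\nu^2$, and it follows from (13) and $25.8\nu^2+12.6\nu+1.6>0$. Hence

$$\Theta(u_1,z_1)\ge\ln\frac{803.6-3\eta}{758.6+3\eta}+10\gamma(73+\eta).$$

The right side exceeds $0.6702$ at $\eta=0$. On $[0,17]$, its two terms have derivatives above $-0.0077$ and $0.0078$, respectively. This proves part 4. ∎

### A.6. Realizing the Patterns

Fix a pattern of period $n$, with indices taken modulo $n$. Consider tuples of states $\sigma^i=(u^i,z^i,d^i)$ in the box $[-160,90]\times[-164,120]\times[-6,8.4]$. Write $F(\sigma^i)=(u^i_1,z^i_1,d^i_1)$.

For a low label, let $I^i=[-160,-27]$ and $\varepsilon^i=-1$. For a high label, let $I^i=[-27,U(z^i)]$ and $\varepsilon^i=1$. With $\Pi_I$ denoting projection onto $I$, the simultaneous updates

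$$u^i\leftarrow\Pi_{I^i}\big(u^i+\varepsilon^i(u^i_1-u^{i+1})\big),\qquad z^{i+1}\leftarrow\Pi_{Z(u^{i+1})}(z^i_1),\qquad d^{i+1}\leftarrow\Pi_{D(u^{i+1})}(d^i_1)$$

define a continuous map from the product of the boxes to itself. By Brouwer's theorem, it has a fixed point. All states in this fixed point are admissible, and we claim that $u^i_1=u^{i+1}$ for every $i$.

- Suppose that $u^i_1>u^{i+1}$ and label $i$ is low. Then $u^i=-160$, so $u^i_1<-27$ by Lemma 4(1). But the next label is high, so $u^{i+1}\ge-27$, a contradiction.
- Suppose that $u^i_1>u^{i+1}$ and label $i$ is high. Then $u^i=U(z^i)$, so $u^i_1<-160$ by Lemma 3(1), a contradiction.
- Suppose that $u^i_1<u^{i+1}$. Then $u^i=-27$ for either label. Lemma 4 gives $u^i_1\ge73$ and $z^i_1\in[-31,118]$, so $z^{i+1}=z^i_1$. It also gives $\Theta(u^{i+1},z^{i+1})>0.67$, which contradicts admissibility.

By Lemmas 3(2) and 4(3), the other two projections are then inactive. Hence $F(\sigma^i)=\sigma^{i+1}$ for every $i$.

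Let $\Lambda$ consist of the states whose forward trajectory is admissible at all probing steps and never has $u<-27$ twice in a row. This set is compact and forward invariant, and it contains the periodic trajectories just constructed.

By Lemma 4(4), no state of $\Lambda$ has $u=-27$. So these trajectories have exactly the prescribed labels, and the label sequence depends continuously on the state in $\Lambda$. Periodic patterns are dense among all patterns, so compactness gives every pattern. This proves claims 1 and 2, and claim 3 is Lemma 4(2). The shift on patterns has entropy $\log\frac{1+\sqrt5}{2}$ and is a factor of $F|_\Lambda$, which proves claim 4.

It remains to check that these trajectories solve the original model. By Lemma 1(4), the cap $5/4$ is inactive and the queue is never empty. The RTT also stays above $\tau^{\min}$, so BBR never revises this estimate between probing steps. Finally, $z\le140$ in pushing intervals, and $z\le\max(z_0,z_1)$ in yielding intervals by Lemma 1(3). Hence $x^{\mathrm{btl}}>0.46C>\chi$. ∎

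*Remark.* The network enters the reduced equations only through $P$, $w^\circ$ and $\bar\tau$. Every numerical estimate involving these values has slack, so the proof also covers all networks sufficiently close to a given network in (4).

## Appendix B. Proof of Theorem 2: Persistence under Queue Dynamics

We add the coordinate $Q_0\in[1100,1600]$ to admissible states. As before, we omit the constraints $q\ge0$ and $x^{\mathrm{btl}}\ge\chi$, which will be inactive. Let $E=\min(Q,A)\xi+w-Q$, so that $y-C=CE/Q$. Then $H\le E$, and loss occurs only when $Q=P$ and $H=E>0$.

### B.1. Continuity of the Probing Map

Let $\Gamma$ be the cumulative lost volume, and let $\omega=w/(\min(A,P)\xi+w)$. Then

$$dQ=(y-C)\,dt-d\Gamma,\qquad dm=(w-m)\,\omega\,d\Gamma,\qquad ds=dt-s\,\omega\,d\Gamma .$$

Together with (1), this is a locally Lipschitz equation reflected at $Q=P$ along a smooth transversal vector field. In local coordinates that straighten this field, it becomes a one-dimensional Skorokhod reflection. The reflection map is Lipschitz in the supremum norm. Picard iteration and Gronwall's inequality therefore give unique solutions that depend continuously on the initial state and on $A$.

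### B.2. Estimates for Fast Links

Below, $O(1)$ and $o(1)$ refer to $\bar\tau\to0$ and are uniform over admissible states.

By (1), $\dot\xi$ is at most the right side of (5). This suffices for parts 1 and 2 of Lemma 1. Hence $u,z,\mu\ge-346$ and $1-\xi\ge0.22$. Since $s\le s_0+10$ and $\dot w\le1.2\max(s,K)^2$, all variables are bounded.

**The queue tracks its static value.** Without loss, we have $\frac{d}{dt}|E|\le O(1)-0.22|E|/\bar\tau$. With loss, we have $\lambda\ge0.22E/\bar\tau$. Using (7) and the function $G$ from Lemma 2, there is thus a constant $c'>0$ such that, for every $\theta\in(0,1]$,

$$\tfrac{d}{dt}\big(E+\theta G(d)\big)\le O(1)-c'\theta E/\bar\tau\qquad\text{whenever }E>0 .$$

As $\theta$ is arbitrary, $E=o(1)$ after an initial phase of length $o(1)$. After this phase, $Q$ is within $o(1)$ of its static value.

**The cap is inactive.** Consider $R$ from the proof of Lemma 1. During the initial phase, $\xi$ changes by $o(1)$, and $w$ decreases only when $w/(1-\xi)>P$. So $R\ge0.83A-o(1)$ there.

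Later, whenever $R\le0.825A$, we have $Q=R+o(1)$, no loss, $\alpha>1.2$ and $y=(1+o(1))C$. By (1), $\xi$ then increases, and so does $R$. Hence $Q\ge0.81A$ after the initial phase. Since $Q$ decreases only when $Q>R$, we also have $Q\ge1100$ throughout.

It follows that $\dot\xi$ equals the right side of (5) minus a non-negative error whose integral is $o(1)$.

### B.3. Transferring the Wall Estimates

Let $\tilde\xi$ solve (5) with $\tilde\xi_0=\xi_0$, driven by the actual window $w(t)$. By comparison and Gronwall's inequality, $\xi\le\tilde\xi\le\xi+o(1)$. Define $\tilde z$ and $\tilde H$ from $\tilde\xi$. Then $(\tilde\xi,m,s)$ satisfies (3) and (5), with $\lambda\ge0$ and with $\lambda=0$ unless $\tilde H>0$.

This triple also satisfies the conclusion of Lemma 2. During the initial phase, $u\le u_0+o(1)$ and $\tilde H\le H_0+o(1)$. Afterwards, $\tilde H\le o(1)$. Hence $\int\tilde H^+dt=o(1)$, so $\tilde z$ rises by at most $o(1)$ in a pushing interval. In particular, $u_1<-160$ if $\tilde z$ reaches $-170$.

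The proofs of Lemma 1(1–3) and of Lemmas 3 and 4 use only these properties, and not the particular form (6) of $\lambda$. Their conclusions therefore hold with $\tilde z$ in place of $z$. Since $\tilde z_1\le z_1\le\tilde z_1+o(1)$, the slack in these conclusions gives $z_1\in Z(u_1)$ and, at the middle wall, $\Theta(u_1,z_1)>0.669$, once $\bar\tau$ is small enough.

The argument of §A.6 now applies with the additional update $Q^{i+1}\leftarrow\Pi_{[1100,1600]}(Q^i_1)$, whose projection is inactive by §B.2. Along the resulting trajectories, $Q\ge1100>\max(400,A/2)$ and $\xi>0.46$, so they solve the original model. ∎
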